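\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\BROJA}{\mathrm{BROJA}}
\newcommand{\MMI}{\mathrm{MMI}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\GH}{\mathrm{GH}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fb}{\mathbb{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{\bf The Best and the Worst Modulus of Continuity\\ of Information Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
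A bivariate information decomposition splits the information that two finite variables $Y,Z$ have about a target $S$ into shared, unique and complementary parts. We ask how much the unique information can change when $S$ has $d$ values and the distribution moves by $\epsilon\le1$ in $\ell_1$-norm. For the BROJA decomposition the answer is exactly $h(\epsilon)+\epsilon\log(d-1)$ when $\epsilon\le 1-1/d$, where $h$ is the binary entropy. No non-negative decomposition whose unique information depends only on the marginals of $(S,Y)$ and $(S,Z)$ does better. At the other extreme, non-negativity alone limits the change to $\frac{1+\epsilon}{2}\log d+1$ bits. We construct a continuous and additive decomposition in the same class that attains this limit up to $O(\log\log d)$ for all $\epsilon\ge2/\log d$. We also decide asymptotic continuity and locking for the nine decompositions defined in the survey of Rauh, Banerjee, Olbrich, Mont\'ufar and Jost. In particular, the information geometric decomposition has no continuous extension to the closed simplex for alphabets of sizes $2,2,4$.
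\end{abstract}

\section{Introduction}

The Shannon entropy is continuous, and its modulus of continuity is known exactly. If two distributions on $d$ letters have total variation distance $x$, then their entropies differ by at most
\[
f_d(x):=\begin{cases} h(x)+x\log(d-1), & 0\le x< 1-1/d,\\ \log d, & x\ge1-1/d,\end{cases}
\]
where $h$ is the binary entropy. \citet{AS20} proved the same for conditional entropy. Bounds that grow like $x\log d$ remain useful for many independent copies of a system, and a measure that obeys such a bound is called \emph{asymptotically continuous}.

We study the corresponding question for information decompositions in the sense of \citet{WB10}. For finite random variables $S,Y,Z$, such a decomposition is a solution of
\begin{equation}\label{eq:deco}
\begin{aligned}
I(S;YZ)&=SI(S;Y,Z)+CI(S;Y,Z)+UI(S;Y\setminus Z)+UI(S;Z\setminus Y),\\
I(S;Y)&=SI(S;Y,Z)+UI(S;Y\setminus Z),\\
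I(S;Z)&=SI(S;Y,Z)+UI(S;Z\setminus Y)
\end{aligned}
\end{equation}
by functions of the joint distribution $P$. It is \emph{non-negative} if all four terms are. It has \emph{property $(*)$} if $UI$ depends only on the marginals $P_{SY}$ and $P_{SZ}$. We write $UI(P)$ for $UI(S;Y\setminus Z)$ and define the \emph{modulus of continuity}
\[
\omega_d(\epsilon):=\sup\big\{|UI(P)-UI(P')| \;:\; \|P-P'\|_1\le\epsilon\big\},\qquad d\ge2,\quad 0<\epsilon\le1.
\]
In this supremum, $S$ has at most $d$ values, and the alphabets of $Y$ and $Z$ are arbitrary finite sets.

\citet{RBOMJ22} compared nine decompositions and found that only $I_{\BROJA}$ \citep{BROJA14} is both continuous and additive. This decomposition is also asymptotically continuous \citep{BOJR18}: Lemma~6 of \citet{RBOMJ22} gives $\omega_d(\epsilon)\le\frac52\epsilon\log d+\zeta(\epsilon)$, where $\zeta(\epsilon)\to0$ as $\epsilon\to0$. Moreover, it does not lock \citep{RBOJ19}. \citet{RBOMJ22} ask which other decompositions have these two properties, and whether the decomposition $I_{\IG}$ of \citet{NQ19} extends continuously to all distributions. The recent catalogue of \citet{L26} covers continuity, differentiability and additivity, but asymptotic continuity and locking are not among its properties. We know of no improvement of the constant $\frac52$.

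Our main result gives the range of possible moduli. Every non-negative decomposition with property $(*)$ satisfies
\begin{equation}\label{eq:range}
f_d(\epsilon)\;\le\;\omega_d(\epsilon)\;\le\;\frac{1+\epsilon}{2}\log d+1
\end{equation}
(Theorem~\ref{thm:range}), and there are continuous, additive decompositions at both ends. The lower end is attained exactly by $I_{\BROJA}$, for all $d$ and $\epsilon$ (Theorem~\ref{thm:broja}). Thus the constant $\frac52$ can be lowered to $1$ and no further. The upper end is attained up to $O(\log\log d)$, for $\epsilon\ge2/\log d$, by a decomposition built from Wyner's common information (Theorem~\ref{thm:worst}). To leading order in this regime, continuity and additivity therefore guarantee no more stability than non-negativity does.

We also answer the questions of \citet{RBOMJ22}. Among their nine decompositions, exactly $I_{\BROJA}$, $I_{\min}$ and $I_{\MMI}$ are asymptotically continuous (Section~\ref{sec:cont}). Exactly these three and $I_{\dep}$ do not lock (Section~\ref{sec:lock}). Under perturbations whose size tends to zero, $UI_{\dep}$ can change by $(\frac12-o(1))\log d$, which is the most that non-negativity allows. Finally, $I_{\IG}$ has no continuous extension for alphabets of sizes $2,2,4$.

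\section{The information decompositions}

Logarithms are to base $2$, and $\|\cdot\|$ is the $\ell_1$-norm, which is twice the total variation norm. The alphabets are $\Scal,\Ycal,\Zcal$. The set of distributions $Q$ with $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$ is denoted by $\Delta_P$. By \eqref{eq:deco}, a non-negative decomposition satisfies
\begin{equation}\label{eq:trivial}
\max\{0,\,I(S;Y)-I(S;Z)\}\le UI(P)\le\min\{I(S;Y),\,I(S;Y|Z)\}.
\end{equation}
We recall the nine decompositions in the forms that we need.

\paragraph{$\bullet\;\boldsymbol{I_{\BROJA}}$}
\citet{BROJA14} set
\[
UI_{\BROJA}(P)=\min_{Q\in\Delta_P}I_Q(S;Y|Z).
\]
This decomposition is non-negative and has property $(*)$. By their Lemma~19 it is \emph{additive}: its value on $(S_1S_2,Y_1Y_2,Z_1Z_2)$ is the sum of its values on the triples $(S_i,Y_i,Z_i)$ whenever these are independent. By their Lemma~6 it has the \emph{Blackwell property}: $UI$ vanishes if and only if the channel $S\to Y$ is a garbling of the channel $S\to Z$.

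\paragraph{$\bullet\;\boldsymbol{I_{\min}}$ and $\boldsymbol{I_{\MMI}}$}
For $\Acal\subseteq\Scal$, let
\[
H_{\Acal}(S|Y)=-\sum_{s\in\Acal}\sum_yP(s,y)\log P(s|y).
\]
The specific informations of \citet{WB10} satisfy
\[
P(s)\big[I(S=s;Y)-I(S=s;Z)\big]=H_{\{s\}}(S|Z)-H_{\{s\}}(S|Y),
\]
and $UI_{\min}$ is the sum over $s$ of the positive parts of these numbers. Hence
\begin{equation}\label{eq:min}
UI_{\min}(P)=\max_{\Acal\subseteq\Scal}\big[H_{\Acal}(S|Z)-H_{\Acal}(S|Y)\big].
\end{equation}
Restricting the maximum to $\Acal\in\{\emptyset,\Scal\}$ gives $UI_{\MMI}(P)=\max\{0,I(S;Y)-I(S;Z)\}$.

\paragraph{$\bullet\;\boldsymbol{I_{\red}}$}
\citet{HSP13} set $SI_{\red}=\min\{I_S(Y\searrow Z),I_S(Z\searrow Y)\}$, where
\[
I_S(Y\searrow Z)=I(S;Y)-\sum_yP(y)\min_Q D\big(P(S|y)\,\|\,Q\big).
\]
Here $Q$ ranges over the convex hull of the distributions $P(S|z)$ with $P(z)>0$.

\paragraph{$\bullet\;\boldsymbol{I_{\dep}}$}
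Let $P_{Y-S-Z}=P_{SY}P_{SZ}/P_S$, and let $P_\Delta$ have maximal entropy among the distributions that share all three pair marginals with $P$. Equivalently, $P_\Delta$ minimizes $I_Q(S;Y|Z)$ among these distributions. \citet{JEC18} set
\[
UI_{\dep}(P)=\min\big\{I_{P_{Y-S-Z}}(S;Y|Z),\;I_{P_\Delta}(S;Y|Z)\big\}.
\]

\paragraph{$\bullet\;\boldsymbol{I_\cap^{\wedge}}$, $\boldsymbol{I_\cap^{\GH}}$ and $\boldsymbol{I_\cap^{*}}$}
These decompositions are due to \citet{G14}, \citet{GH15} and \citet{K22}, respectively. Each defines $SI_\cap$ as the maximum of $I(S;X)$ over a class of variables $X$ that contains all common functions of $Y$ and $Z$. If $S=(Y,Z)$, then each $SI_\cap$ equals the G\'acs--K\"orner common information of $Y$ and $Z$ \citep[see][proof of Lemma~4]{RBOMJ22}.

\paragraph{$\bullet\;\boldsymbol{I_{\IG}}$}
For $P$ of full support and $t\in\mathbb R$, let
\[
P^{(t)}(s,y,z)=c_t^{-1}P(y,z)P(s|y)^tP(s|z)^{1-t},
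\]
with normalizing constant $c_t$. \citet{NQ19} set $CI_{\IG}=\min_tD(P\|P^{(t)})$. Since $D(P\|P^{(t)})=tI(S;Z|Y)+(1-t)I(S;Y|Z)+\log c_t$, we have
\begin{equation}\label{eq:ig}
UI_{\IG}(P)=\max_{t\in\mathbb R}g_P(t),\qquad g_P(t):=t\big(I(S;Y)-I(S;Z)\big)-\log c_t .
\end{equation}
The function $g_P$ is concave.

\section{Continuity}\label{sec:cont}

A decomposition is asymptotically continuous if, with $\epsilon=\|P-P'\|$,
\[
|UI(P)-UI(P')|\le C\epsilon\log|\Scal\times\Ycal\times\Zcal|+\zeta(\epsilon),
\]
where $C$ and $\zeta$ do not depend on the alphabets and $\zeta(\epsilon)\to0$ as $\epsilon\to0$. It is enough to consider $UI$, since the other terms are obtained from it and from conditional entropies by addition and subtraction. The function $f_d(x)$ is non-decreasing in $x$ and in $d$, and $f_d(x)\le x\log d+1$. We use the following result throughout.

\begin{lemma}[\citealp{AS20}]\label{lem:AS}
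If $P,P'$ are distributions of a pair $(S,X)$ of finite variables and $|\Scal|\le d$, then
$|H_P(S|X)-H_{P'}(S|X)|\le f_d(\tfrac12\|P-P'\|)$.
\end{lemma}

To bound the modulus of $I_{\BROJA}$, we move an optimizer from $\Delta_{P'}$ into $\Delta_P$ by correcting one marginal at a time. The first correction can be made without increasing the conditional mutual information, so that only one error term appears.

\begin{theorem}\label{thm:broja}
Let $d=\min\{|\Scal|,|\Ycal|\}$, $\tau_Y=\frac12\|P_{SY}-P'_{SY}\|$ and $\tau_Z=\frac12\|P_{SZ}-P'_{SZ}\|$. Then
\[
|UI_{\BROJA}(P)-UI_{\BROJA}(P')|\le f_d(\tau_Y+\tau_Z)\le f_d(\|P-P'\|).
\]
\end{theorem}

\begin{proof}
Let $Q'\in\Delta_{P'}$ attain $UI_{\BROJA}(P')$. The pointwise minimum $R=\min\{P_{SZ},P'_{SZ}\}$ has total mass $1-\tau_Z$. Define
\[
\tilde Q(s,y,z)=R(s,z)\,Q'(y|s,z)+\big(P(s,z)-R(s,z)\big)\,Q'(y|z),
\]
where conditional distributions given null events are chosen arbitrarily. Then $\tilde Q_{SZ}=P_{SZ}$, and
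\begin{align*}
I_{\tilde Q}(S;Y|Z)&\le\sum_{s,z}P(s,z)\,D\big(\tilde Q(Y|s,z)\,\|\,Q'(Y|z)\big)\\
&\le\sum_{s,z}R(s,z)\,D\big(Q'(Y|s,z)\,\|\,Q'(Y|z)\big)\;\le\; I_{Q'}(S;Y|Z).
\end{align*}
The first inequality holds because $\tilde Q(Y|z)$ is the second argument that minimizes the sum. The second is convexity of the divergence, and the third uses $R\le P'_{SZ}$.

Both $\tilde Q$ and $Q'$ dominate the measure $R(s,z)Q'(y|s,z)$, so $\frac12\|\tilde Q-Q'\|\le\tau_Z$. As $Q'_{SY}=P'_{SY}$, it follows that $\frac12\|\tilde Q_{SY}-P_{SY}\|\le\tau_Y+\tau_Z$. Also, $\tilde Q_S=P_S$. Let $(S,\tilde Y,Z)\sim\tilde Q$, and generate $Y$ from $(S,\tilde Y)$ by a maximal coupling of $\tilde Q(Y|s)$ and $P(Y|s)$ for each $s$. Then the distribution of $(S,Y,Z)$ lies in $\Delta_P$, and $\Pr(Y\ne\tilde Y)\le\tau_Y+\tau_Z$. Therefore
\[
UI_{\BROJA}(P)-UI_{\BROJA}(P')\le I(S;Y|Z)-I(S;\tilde Y|Z).
\]
The right-hand side equals $H(S|\tilde YZ)-H(S|YZ)$, which is at most $f_{|\Scal|}(\tau_Y+\tau_Z)$ by Lemma~\ref{lem:AS}. It is also at most $I(S;Y|\tilde YZ)\le H(Y|\tilde Y)$, which is at most $f_{|\Ycal|}(\tau_Y+\tau_Z)$ by Fano's inequality. Exchanging $P$ and $P'$ completes the proof.
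\end{proof}

\begin{theorem}\label{thm:range}
Consider a non-negative decomposition, and let $d\ge2$ and $0<\epsilon\le1$.
\begin{enumerate}
\item If the decomposition has property $(*)$, then $\omega_d(\epsilon)\ge f_d(\epsilon)$. Equality holds for $I_{\BROJA}$.
\item With or without property $(*)$, $\omega_d(\epsilon)\le\frac12\log d+f_d(\epsilon/2)\le\frac{1+\epsilon}2\log d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $x=\min\{\epsilon,1-1/d\}$ and $\Scal=\Ycal=\Zcal=\{0,\dots,d-1\}$. Let $S$ take the value $0$ with probability $1-x$ and each other value with probability $x/(d-1)$. Under $P$, let $Y=S$ and $Z=0$. Then $UI(P)=H(S)=f_d(\epsilon)$ by \eqref{eq:trivial}.

Obtain $P'$ from $P$ by exchanging $Y$ and $Z$ according to an independent fair coin. This moves mass $x/2$, so $\|P-P'\|=x$. Since $P'_{SY}=P'_{SZ}$, there is a $Q\in\Delta_{P'}$ under which $Y=Z$. By $(*)$ and \eqref{eq:trivial}, $UI(P')=UI(Q)=0$. This proves the lower bound. Equality for $I_{\BROJA}$ follows from Theorem~\ref{thm:broja}.

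2. Let $M=\frac12\big(H(S|Z)-H(S|Y)\big)$. The average of the two lower bounds in \eqref{eq:trivial} is $M$. The two upper bounds are at most $\log d-H(S|Y)$ and $H(S|Z)$, respectively. Hence
\[
M\le UI\le M+\tfrac12\log d .
\]
By Lemma~\ref{lem:AS}, the values of $M$ at $P$ and $P'$ differ by at most $f_d(\epsilon/2)$.
\end{proof}

We turn to the other eight decompositions. $I_{\red}$ and the three $I_\cap$ decompositions are discontinuous \citep[Lemmas~2 and~4]{RBOMJ22}, so they are not asymptotically continuous. For $I_{\min}$ and $I_{\MMI}$ we use the mixture argument of \citet{AF04}; see also \citet{W16}.

\begin{lemma}\label{lem:min}
$I_{\min}$ and $I_{\MMI}$ are asymptotically continuous, with $\omega_d(\epsilon)\le\epsilon\log d+2h(\epsilon/2)$.
\end{lemma}

\begin{proof}
Let $\tau=\frac12\|P-P'\|$. There are distributions $R_0,R_1,R_2$ with $P=(1-\tau)R_0+\tau R_1$ and $P'=(1-\tau)R_0+\tau R_2$. By the log-sum inequality, $H_{\Acal}(S|Y)$ is concave in the distribution. So its value at either mixture exceeds the corresponding average of its values by a non-negative amount. The amounts for $\Acal$ and $\Scal\setminus\Acal$ add up to the amount for $H(S|Y)$, which is at most $h(\tau)$. Since $0\le H_{\Acal}(S|Y)\le\log d$, the values of $H_{\Acal}(S|Y)$ at $P$ and $P'$ differ by at most $\tau\log d+h(\tau)$. The same holds for $H_{\Acal}(S|Z)$, and the claim follows from \eqref{eq:min}.
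\end{proof}

\begin{example}[$I_{\min}$ and $I_{\MMI}$ do not have the optimal modulus]
Let $S$ be uniform on $d$ letters, let $\tau>0$ be small, and put $\sigma=f_d(\tau)/\log d$. Under $P$, let $Y=S$. Let $Z$ be an erasure with probability $\sigma$, a uniformly chosen wrong letter with probability $\tau$, and $S$ otherwise. Obtain $P'$ by exchanging $Y$ and $Z$ when $Z$ is a wrong letter. Then $\|P-P'\|=2\tau$.

By symmetry in the letters, $UI_{\min}=UI_{\MMI}$ at both distributions. At $P'$ we have $H(S|Y)=f_d(\tau)=H(S|Z)$, so $UI(P')=0$. At $P$, the expansion $f_d(x)=x\log\frac{e(d-1)}x+O(x^2)$ gives
\[
UI(P)=f_d(\tau)+(1-\sigma)f_d\Big(\frac{\tau}{1-\sigma}\Big)=f_d(2\tau)+2\tau+o(\tau).
\]
Thus $\omega_d(\epsilon)>f_d(\epsilon)$ for each $d\ge 2$ and all sufficiently small $\epsilon$.
\end{example}

The next result shows that $I_{\dep}$ lies at the other extreme as $\epsilon\to0$. General estimates for the sensitivity of maximum entropy distributions to their marginals were given by \citet{SV19}. Here we need a large change in the entropy itself, and we have to control both terms in the definition of $UI_{\dep}$.

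\begin{theorem}\label{thm:dep}
$I_{\dep}$ is not asymptotically continuous. As $d\to\infty$, it satisfies
\[
\omega_d\Big(\frac{30}{\log d}\Big)\ge\frac12\log d-\log\log d-O(1).
\]
\end{theorem}

\begin{proof}
Choose a prime $q$ with $\sqrt d/2\le q\le\sqrt d$, and put $k=\lceil\log q\rceil$ and $w=\lfloor q/k\rfloor$. Take four independent random variables:
\begin{itemize}
\item integers $A$ and $B$, uniform on $\{0,\dots,q-1\}$;
\item an integer $E$, uniform on $\{0,\dots,w-1\}$;
\item a line $L(x)=\alpha x+\beta$ over $\Fb_q$, with $(\alpha,\beta)$ uniform on $\{1,\dots,k\}\times\Fb_q$.
\end{itemize}
Set
\[
S=(A,L(A))\in\Fb_q^2,\qquad Y=(B,L),\qquad Z=(C,L).
\]
Let $P$ be the distribution of $(S,Y,Z)$ when $C=A+B$, and let $\tilde P$ be the distribution when $C=A+B+E$. These two sums are taken in the integers.

\emph{The value at $P$.} We have $H_P(S|Z)=H(A|A+B)\ge\log q-1$. The expectation of $(C-A-B)^2$ is determined by the pair marginals, so $C=A+B$ holds almost surely under $P_\Delta$. Also, $S$ lies on the line recorded in $Y$. Hence $H_{P_\Delta}(S|YZ)=0$.

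Under $P_{Y-S-Z}$, the variables $Y$ and $Z$ record two lines through $S$ with independent uniform slopes. With probability $1-1/k$ the lines are distinct, and then they determine $S$. Otherwise they leave at most $q$ possibilities. Hence $H_{P_{Y-S-Z}}(S|YZ)\le\frac1k\log q\le1$. Together,
\[
UI_{\dep}(P)\ge\log q-2 .
\]

\emph{The perturbation.} Shifting a uniform integer in $\{0,\dots,q-1\}$ by at most $w$ changes its distribution by at most $2w/q\le 2/k$ in norm. So each pair marginal of $\nu:=\tilde P-P$ has norm at most $2/k$. Let $T_S$ be the operator on signed measures that replaces the $S$-coordinate by a fixed letter, and define $T_Y$ and $T_Z$ likewise. These operators commute, and $(1-T_S)(1-T_Y)(1-T_Z)\nu$ has vanishing pair marginals. Therefore
\[
N:=\nu-(1-T_S)(1-T_Y)(1-T_Z)\nu
\]
has the same pair marginals as $\nu$. It is a sum of seven terms, each of norm at most $2/k$. Its positive and negative parts $N^\pm$ thus have a common mass $\mu\le7/k$. The distributions
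\[
P'=\frac{P+N^+}{1+\mu},\qquad Q'=\frac{\tilde P+N^-}{1+\mu}
\]
have equal pair marginals. Both $\|P'-P\|$ and $\|Q'-\tilde P\|$ are at most $14/k$, which is at most $30/\log d$ for large $d$.

\emph{The value at $P'$.} Under $\tilde P$, we have $H(S|Z)\le\log q$ and $H(S|YZ)=H(A|A+E)\ge\log w-1$. By the minimizing property of $P'_\Delta$ and Lemma~\ref{lem:AS},
\[
UI_{\dep}(P')\le I_{Q'}(S;Y|Z)\le\log\frac{2q}w+2f_d(7/k)=\log\log d+O(1).
\]
This proves the bound on $\omega_d$. Since $|\Ycal|$ and $|\Zcal|$ are $O(d\log d)$, asymptotic continuity fails.
\end{proof}

For $I_{\IG}$, a rare value of $Z$ can confine the parameter $t$ in \eqref{eq:ig} to a half-line.

\begin{theorem}\label{thm:ig}
For $(|\Scal|,|\Ycal|,|\Zcal|)=(2,2,4)$, the function $UI_{\IG}$ has no continuous extension to the closed probability simplex. In particular, it is not uniformly continuous on the distributions of full support, and $I_{\IG}$ is not asymptotically continuous.
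\end{theorem}

\begin{proof}
On $\{\pm1\}^3$, consider the strictly positive distribution
\[
P(s,y,z)=\tfrac18\big(1+\tfrac12sy+\tfrac12yz+\tfrac18sz\big).
\]
Here $P(s|z)/P(s)=1+sz/8$. The mean of the product $SZ$ is $\frac18$ under $P$, and it is $\frac14$ under the Markov chain $P^{(1)}$. Differentiating \eqref{eq:ig} gives
\[
g_P'(1)=\sum_{s,z}\big(P^{(1)}(s,z)-P(s,z)\big)\log\frac{P(s|z)}{P(s)}=\frac1{16}\log\frac97>0 .
\]
Thus $g_P$ is strictly increasing on $(-\infty,1]$, and $\gamma:=UI_{\IG}(P)-g_P(1)>0$.

Generate a bit $U$ from $S$ with $\Pr(U=1|S=1)=\delta$ and $\Pr(U=1|S=-1)=\delta'$, where $0<\delta,\delta'<1$. The distribution of $(S,Y,ZU)$ has full support. Its limit as $\delta,\delta'\to0$ does not depend on how they tend to zero. If $\delta'=\delta$, then $U$ is independent of $(S,Y,Z)$, and $UI_{\IG}(S;Y\setminus ZU)=UI_{\IG}(P)$.

Now let $\delta'=2^{-1/\delta}$, and let $g_\delta$ be the function \eqref{eq:ig} for $(S,Y,ZU)$. As $\delta\to0$, the terms of its normalizing sum with $u=0$ converge to $c_t$, uniformly for $t$ in compact sets. Dropping the other terms shows that $g_\delta\le g_P+o(1)$, uniformly on compact sets. For fixed $t\le1$, the terms with $u=1$ are $O(\delta)$, so $g_\delta(t)\to g_P(t)$. For fixed $t>1$, a term with $u=1$ and $s=-1$ has order $\delta(\delta'/\delta)^{1-t}\to\infty$, so $g_\delta(t)\to-\infty$.

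Fix $\eta>0$. For small $\delta$ it follows that $g_\delta(1\pm\eta)<g_\delta(1)$. By concavity, $g_\delta$ takes its maximum in $[1-\eta,1+\eta]$. Letting $\delta\to0$ and then $\eta\to0$ gives
\begin{equation}\label{eq:igdrop}
UI_{\IG}(S;Y\setminus ZU)\to g_P(1)=UI_{\IG}(P)-\gamma .
\end{equation}
So two paths to the same boundary point give different limits.
\end{proof}

\section{Additivity}\label{sec:add}

Among the nine decompositions, $I_{\BROJA}$ is the only one with modulus $f_d$, and it is the only one that is continuous and additive. One might expect the second fact to explain the first. We show that it does not, by moving an additive quantity from the unique parts of $I_{\BROJA}$ to its shared and complementary parts.

\begin{definition}
Finite random variables $(S,Y,Z,W)$ are \emph{admissible} for $P$ if the distribution of $(S,Y,Z)$ lies in $\Delta_P$ and $I(Y;Z|W)=0$. Let
\[
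G(P)=\min\big\{I(S;W|Y)+I(S;W|Z)\;:\;(S,Y,Z,W)\text{ admissible for }P\big\}.
\]
For $0\le\theta\le1$, the decomposition $I_\theta$ is given by
\[
UI_\theta=UI_{\BROJA}-\theta G,\qquad SI_\theta=SI_{\BROJA}+\theta G,\qquad CI_\theta=CI_{\BROJA}+\theta G,
\]
where the first formula applies to both unique informations.
\end{definition}

Suppose that $S$ and $(Y,Z)$ determine each other. Then $\Delta_P=\{P\}$ and $UI_{\BROJA}(P)=H(Y|Z)$. For admissible variables, $I(S;W|Y)=H(Z|Y)-H(Z|W)$, and likewise with $Y$ and $Z$ exchanged. So in this case
\begin{equation}\label{eq:wyner}
UI_1(P)=\max_{W:\,I(Y;Z|W)=0}\big[H(Y|W)+H(Z|W)\big]-H(Z|Y),
\end{equation}
and $SI_1$ is the common information of \citet{Wy75}. This special case of $G$ appears in the work of \citet{PP14}. \citet{B15} considered Wyner's quantity itself as a measure of redundancy and found it unsuitable. We have not found the decompositions $I_\theta$ in the literature. The convex hull argument in the next proof follows \citet{Wi76}.

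\begin{lemma}\label{lem:theta}
The minimum that defines $G$ is attained. Each $I_\theta$ is a non-negative, continuous and additive decomposition with property $(*)$. For $\theta<1$ it has the Blackwell property.
\end{lemma}

\begin{proof}
The equations \eqref{eq:deco} and property $(*)$ hold by construction. The choices $W=Y$ and $W=Z$ are admissible with every $Q\in\Delta_P$. Therefore
\[
0\le G\le\min\big\{UI_{\BROJA}(S;Y\setminus Z),\,UI_{\BROJA}(S;Z\setminus Y)\big\}.
\]
This gives non-negativity. It also gives $(1-\theta)UI_{\BROJA}\le UI_\theta\le UI_{\BROJA}$, and hence the Blackwell property for $\theta<1$. It remains to show that $G$ is attained, continuous and additive.

\emph{Attainment and continuity.} Let $K$ be the convex hull of the points
\[
\big(Q_{SY},\,Q_{SZ},\,H_Q(S|Y)+H_Q(S|Z)\big),
\]
where $Q$ runs over the compact set of distributions under which $Y$ and $Z$ are independent. Then $K$ is compact. An admissible distribution is the same thing as a finite mixture of such $Q$, indexed by $W$, with marginals $P_{SY}$ and $P_{SZ}$. Hence
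\[
G(P)=H_P(S|Y)+H_P(S|Z)-\Gamma(P),\qquad\Gamma(P):=\max\{t:(P_{SY},P_{SZ},t)\in K\},
\]
and the minimum is attained. The function $\Gamma$ is non-negative, concave and upper semicontinuous. If $P_j\to P$, then $P_j=(1-\delta_j)P+\delta_jR_j$ with distributions $R_j$ and $\delta_j\to0$. Thus $\Gamma(P_j)\ge(1-\delta_j)\Gamma(P)$, and $\Gamma$ is lower semicontinuous as well.

\emph{Additivity.} Let $P$ be the product of $P_1$ and $P_2$. The product of two minimizers is admissible for $P$, so $G(P)\le G(P_1)+G(P_2)$. Conversely, let $(S_1S_2,Y_1Y_2,Z_1Z_2,W)$ be admissible for $P$. Then $(S_i,Y_i,Z_i,W)$ is admissible for $P_i$. The pairs $(S_1,Y_1)$ and $(S_2,Y_2)$ are independent, because their joint distribution is the same as under $P$. Therefore
\begin{align*}
I(S_1S_2;W|Y_1Y_2)&=H(S_1|Y_1)+H(S_2|Y_2)-H(S_1S_2|Y_1Y_2W)\\
&\ge I(S_1;W|Y_1)+I(S_2;W|Y_2).
\end{align*}
Adding the same inequality for $Z$ gives $G(P)\ge G(P_1)+G(P_2)$.
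\end{proof}

Conditionally on $W$, the pair $(Y,Z)$ is supported on a rectangle. Wyner's common information is therefore large if the support of $(Y,Z)$ contains only small rectangles; arguments of this kind are standard \citep[see][]{BJLP17}. A version of Lindsey's lemma \citep[see][]{CG88} shows that deleting a small fraction of all pairs is enough.

\begin{lemma}\label{lem:rect}
Let $V=\Fb_q^m$ and $n=q^m$. Let $\Acal,\Bcal\subseteq V$ and $c\in\Fb_q$, and suppose that $\langle a,b\rangle\ne c$ for all $a\in\Acal$ and $b\in\Bcal$. Then $|\Acal||\Bcal|\le(q-1)^2n$.
\end{lemma}

\begin{proof}
The sum of $\chi(\langle a,b\rangle-c)$ over $a\in\Acal$, $b\in\Bcal$ and all additive characters $\chi$ of $\Fb_q$ vanishes. The trivial character contributes $|\Acal||\Bcal|$. For each of the other $q-1$ characters, the matrix $(\chi(\langle a,b\rangle))_{a,b\in V}$ has orthogonal rows of length $\sqrt n$. So its contribution has modulus at most $\sqrt{n|\Acal||\Bcal|}$.
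\end{proof}

\begin{theorem}\label{thm:worst}
As $d\to\infty$, the modulus of $I_\theta$ satisfies
\[
\omega_d(\epsilon)=\Big(\epsilon+\theta\,\frac{1-\epsilon}2\Big)\log d+O(\log\log d),
\]
uniformly for $0\le\theta\le1$ and $2/\log d\le\epsilon\le1$. In particular, in this range $I_1$ attains the upper bound in \eqref{eq:range} up to $O(\log\log d)$. No $I_\theta$ with $\theta>0$ is asymptotically continuous.
\end{theorem}

\begin{proof}
Since $UI_\theta=(1-\theta)UI_{\BROJA}+\theta\,UI_1$, the upper bound follows from Theorem~\ref{thm:range}.

For the lower bound, let $q$ be a power of $2$ with $\log d\le q<2\log d$. Let $n=q^m$ be the largest power of $q$ with $2n^2\le d$, and let $V=\Fb_q^m$. Then $\log n=\frac12\log d-O(\log\log d)$. Let $A,B$ be independent and uniform on $V$. We construct two pairs of distributions and then mix them.

\emph{First pair.} Under $P_0$, let $S=(A,B)$, $Y=A$ and $Z=B$. A constant $W$ is admissible, so $G(P_0)=0$ and $UI_\theta(P_0)=\log n$. Let $P_0'$ be $P_0$ conditioned on $\langle A,B\rangle\ne1$. The excluded event has probability less than $1/q$, so $\|P_0-P_0'\|\le2/q$. Under $P_0'$ we have $H(Z|Y)\ge\log\frac{n(q-1)}q$. If $I(Y;Z|W)=0$, then Lemma~\ref{lem:rect} applies to the conditional supports of $Y$ and $Z$ given each value of $W$. Hence $H(Y|W)+H(Z|W)\le\log\big((q-1)^2n\big)$, and \eqref{eq:wyner} gives $UI_1(P_0')\le2\log q$. As $UI_{\BROJA}(P_0')\le\log n$, we obtain
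\[
UI_\theta(P_0)-UI_\theta(P_0')\ge\theta\log n-2\log q .
\]

\emph{Second pair.} Under $P_1$, let $S=Y=(A,B)$, and let $Z$ be a constant erasure symbol. Obtain $P_1'$ by exchanging $Y$ and $Z$ according to an independent fair coin. Then $\|P_1-P_1'\|=1$. As in the proof of Theorem~\ref{thm:range}, $UI_\theta(P_1)=2\log n$ and $UI_\theta(P_1')=0$.

\emph{The mixture.} Place the two pairs on disjoint sets of letters in each of the three coordinates. All three alphabets then have at most $2n^2\le d$ letters. With $\lambda=\epsilon-2/q\ge0$, let
\[
P=(1-\lambda)P_0+\lambda P_1,\qquad P'=(1-\lambda)P_0'+\lambda P_1' .
\]
Then $\|P-P'\|\le2/q+\lambda=\epsilon$.

Under every $Q\in\Delta_P$, the index $F\in\{0,1\}$ of the component is a function of each of $S$, $Y$ and $Z$. So $I(S;Y|Z)$, $I(S;W|Y)$ and $I(S;W|Z)$ are the averages of their conditional values given $F$. The set $\Delta_P$ consists of the mixtures, with weights $1-\lambda$ and $\lambda$, of elements of $\Delta_{P_0}$ and $\Delta_{P_1}$. Conditioning on $F$ preserves admissibility, because $F$ is a function of $Y$. Conversely, admissible variables for the two components can be combined by including $F$ in $W$. It follows that $UI_\theta(P)=(1-\lambda)UI_\theta(P_0)+\lambda\,UI_\theta(P_1)$, and likewise for $P'$. Thus
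\[
UI_\theta(P)-UI_\theta(P')\ge\big(2\lambda+\theta(1-\lambda)\big)\log n-2\log q .
\]
Since $(\epsilon-\lambda)\log n\le1$, this is the claimed lower bound. For $\epsilon=2/\log d$, the difference is $(\frac\theta2-o(1))\log d$ or more, while $\epsilon\log|\Scal\times\Ycal\times\Zcal|\le6$. This rules out asymptotic continuity for $\theta>0$.
\end{proof}

\section{Locking}\label{sec:lock}

A decomposition \emph{does not lock} if all finite variables $S,Y,Z,U$ satisfy
\begin{equation}\label{eq:lock}
UI(S;Y\setminus ZU)\ge UI(S;Y\setminus Z)-H(U).
\end{equation}
\citet{RBOJ19} proved this for $I_{\BROJA}$, and their argument carries over to $I_{\dep}$.

\begin{theorem}\label{thm:lock}
\begin{enumerate}
\item $I_{\min}$, $I_{\MMI}$ and $I_{\dep}$ do not lock.
\item For $I_{\red}$, $I_\cap^\wedge$, $I_\cap^{\GH}$, $I_\cap^*$, $I_{\IG}$ and each $I_\theta$ with $\theta>0$, the drop $UI(S;Y\setminus Z)-UI(S;Y\setminus ZU)$ can be arbitrarily large while $H(U)$ is arbitrarily small.
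\end{enumerate}
\end{theorem}

\begin{proof}
We treat the decompositions in turn.
\begin{itemize}
\item \emph{$I_{\min}$ and $I_{\MMI}$.} By the log-sum inequality, $H_{\Acal}(S|Z)-H_{\Acal}(S|ZU)\ge0$ for every $\Acal$. The differences for $\Acal$ and $\Scal\setminus\Acal$ add up to $I(S;U|Z)$, so each is at most $H(U)$. Now \eqref{eq:lock} follows from \eqref{eq:min}.

\item \emph{$I_{\dep}$.} Let $Q$ be either of the two distributions in the definition of $UI_{\dep}(S;Y\setminus ZU)$. It preserves the distribution of $U$, so $I_Q(S;Y|ZU)\ge I_Q(S;Y|Z)-H(U)$. The marginal $Q_{SYZ}$ either equals $P_{Y-S-Z}$ or shares all pair marginals with $P$. In both cases $I_Q(S;Y|Z)\ge UI_{\dep}(S;Y\setminus Z)$.

\item \emph{$I_{\red}$.} Let $S=(S_1,S_2)$ consist of two independent uniform strings of $r$ bits, and let $Z=S_1$. Let $Y$ and $U$ be the outputs of erasure channels that reveal $S$ with probabilities $\frac12$ and $\delta>0$. Then $I(S;Y)=r$ and $I_S(Y\searrow Z)=r/2$, so $UI_{\red}(S;Y\setminus Z)\ge r/2$. For both $Y$ and $ZU$, the conditional distributions of $S$ include all point masses. Hence $SI_{\red}(S;Y,ZU)=\min\{I(S;Y),I(S;ZU)\}=r$, and $UI_{\red}(S;Y\setminus ZU)=0$. For fixed $r$, $H(U)\to0$ as $\delta\to0$.

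\item \emph{The $I_\cap$ decompositions.} Let $Y$ be uniform on $\mathbb Z/n\mathbb Z$, and let $U$ be an independent bit with $\Pr(U=1)=\delta\in(0,1)$. Put $Z=Y+U$ and $S=(Y,Z)$. Every common function of $Y$ and $Z$ is constant, so $SI_\cap(S;Y,Z)=0$. But $Y$ is a common function of $Y$ and $ZU$, so $SI_\cap(S;Y,ZU)\ge\log n$. The drop is at least $\log n$, and $H(U)=h(\delta)$.

\item \emph{$I_{\IG}$.} Take $r$ independent copies of the variables in \eqref{eq:igdrop}. This multiplies the functions $g_P$ and $g_\delta$ by $r$. As $\delta\to0$, the drop tends to $r\gamma$, and the entropy of the side information tends to zero.

\item \emph{$I_\theta$.} Take $P_0$ from the proof of Theorem~\ref{thm:worst}, now with arbitrary $q$ and $m$, and let $U$ indicate whether $\langle A,B\rangle=1$. Then $H(U)\le h(1/q)$. Suppose that $I(Y;ZU|W)=0$. Given any value of $(W,U)$, the variables $Y$ and $Z$ are independent, and $\langle Y,Z\rangle$ avoids $0$ or $1$. By Lemma~\ref{lem:rect},
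\[
H(Y|W)+H(ZU|W)\le H(U)+H(Y|WU)+H(Z|WU)\le1+\log(q^2n).
\]
So $UI_1(S;Y\setminus ZU)\le1+2\log q$ by \eqref{eq:wyner}, and $UI_\theta$ drops by at least $\theta(\log n-1-2\log q)$. Choose first $q$ and then $m$ large.\qedhere
\end{itemize}
\end{proof}

\section{Conclusions}

Consider non-negative bivariate decompositions with property $(*)$, and fix $0<\epsilon\le1$. As $d\to\infty$, the limit points of $\omega_d(\epsilon)/\log d$ lie between $\epsilon$ and $\frac{1+\epsilon}2$. Every value in this interval is the limit for some continuous and additive decomposition. $I_{\BROJA}$ has the smallest possible modulus for every $d$ and $\epsilon$. The table summarizes the results on the individual decompositions. Entries marked $\dagger$ were known or follow directly from known discontinuities.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
\toprule
 & asymptotically continuous & free of locking\\
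\midrule
$I_{\BROJA}$ & yes$^\dagger$ & yes$^\dagger$\\
$I_{\min}$, $I_{\MMI}$ & yes & yes\\
$I_{\dep}$ & no & yes\\
$I_{\IG}$ & no & no\\
$I_{\red}$, $I_\cap^\wedge$, $I_\cap^{\GH}$, $I_\cap^*$ & no$^\dagger$ & no\\
$I_\theta$, $\theta>0$ & no & no\\
\bottomrule
\end{tabular}
\end{center}

For $\theta>0$, the decomposition $I_\theta$ locks, and at $P_0'$ it violates the identity axiom $SI(YZ;Y,Z)=I(Y;Z)$ of \citet{HSP13}. We do not know whether the identity axiom or the absence of locking forces a non-negative, continuous and additive decomposition to be asymptotically continuous. We also leave open whether $I_{\IG}$ extends continuously when all three variables are binary.

\end{document}
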